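\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\boxdim}{boxdim}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Model Identification From Incomplete Measurements\\ by Counting Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A signal model cannot in general be learned through one incomplete measurement operator, but it can be learned through several. Tachella, Chen and Davies proved that a $k$-dimensional signal set in $\R^n$ is determined by its images under almost every choice of $G$ operators with $m>k+n/G$ rows each. Their proof rests on a probabilistic lemma from the embedding theory of Sauer, Yorke and Casdagli. We give a self-contained proof of the full theorem in less than a page. The operators for which identification fails are written down by an explicit quadratic formula, and the condition $m>k+n/G$ says exactly that this formula has fewer parameters than the operators have entries. Beyond the definitions of dimension and measure zero, the only analysis needed is that polynomials are Lipschitz on bounded sets.
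\end{abstract}

\section{Introduction}

In applications such as accelerated magnetic resonance imaging and image inpainting, the available data are measurements
\begin{equation}
    y=A_gx, \qquad g\in\{1,\dots,G\},
\end{equation}
of signals $x$ from an unknown set $\X\subset\R^n$. The operators $A_1,\dots,A_G\in\R^{m\times n}$ are known, and typically $m<n$. Each signal is seen through just one operator, so measurements from different operators cannot be matched to each other. In the limit of unlimited noiseless data, this leads to the following question:

\begin{description}
    \item[Model Identification] Do the measurement sets $A_1\X,\dots,A_G\X$ determine $\X$?
\end{description}

The main theorem of Tachella, Chen and Davies~\cite[Theorem 4.2]{tcd22} gives a positive answer for almost every choice of operators, provided that $\X$ has dimension $k$ and $m>k+n/G$. Their proof bounds the probability that random operators come close to failing. We instead parametrize the operators that fail exactly. Our contributions are the following:

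\begin{itemize}
    \item We prove the theorem, for both bounded and conic signal sets, from one matrix identity and one count of covering sets. No result from embedding theory is used.
    \item We obtain uniqueness among all subsets of $\R^n$. The same count covers operators of different sizes, and lowers the bound to $m>k+(n-1)/G$ for conic sets.
\end{itemize}

\subsection{Related Work}

\paragraph{Model Identification}
The theorem of~\cite{tcd22} also appears in the journal article~\cite{tcd23} and, for bounded sets, in the monograph~\cite[Section 3.4.1]{td26}. The only earlier proof we know is the one in~\cite{tcd22}, which invokes Lemmas 4.5 and 4.6 of Sauer, Yorke and Casdagli~\cite{syc91}. We take from~\cite{tcd22} the inferred signal set, and the observation that a failure is witnessed by one point of $\R^n$ and $G$ points of $\X$.

\paragraph{Generic Embeddings}
For sets without smooth structure, almost sure injectivity is usually proved by combining a small-ball probability estimate with a union bound over a cover. This is the method of~\cite{syc91}, and it also underlies later work on analog compression~\cite{abdkr19} and probabilistic embeddings~\cite{bgs20}. Our proof needs no such estimate.

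\paragraph{Dimension Counting}
Showing that the bad parameters lie in the image of a set of smaller dimension is a classical idea. It is used in the textbook proof of Whitney's embedding theorem~\cite{gp74}, and for algebraic and analytic models in~\cite{bce06,amir23}. The closest recent argument we know is that of Alberti, Sanna and Santacesaria~\cite[Theorem 2.5]{ass26}, on recovery within $C^1$ model classes. They solve locally for some of the random coordinates with the implicit function theorem, note that the solutions form a null set, and average over the other coordinates. We apply the same principle to model identification. Here a parametrization that is polynomial and globally defined is available, so the localization and the averaging are not needed.

\section{Dimension Preliminaries}

We write $u(j)$ for the $j$th entry of a vector $u$, and $\|u\|$ for its Euclidean norm. A set is \emph{null} if its Lebesgue outer measure is zero, and \emph{almost every} means outside a null set. For a nonempty bounded set $S$, let $N(S,\epsilon)$ be the size of a smallest cover of $S$ by closed balls of radius $\epsilon$. The upper box-counting dimension of $S$ is
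\begin{equation}
    \boxdim(S)=\limsup_{\epsilon\to0}\frac{\log N(S,\epsilon)}{\log(1/\epsilon)}.
\end{equation}
Thus, for any $s>\boxdim(S)$, the set $S$ is a union of $O(\epsilon^{-s})$ pieces of diameter at most $2\epsilon$, as $\epsilon\to0$. A set is \emph{conic} if it is closed under multiplication by positive scalars.

\section{Uniqueness of Low-Dimensional Models}\label{sec:main}

We work under the same hypothesis as~\cite{tcd22}:
\begin{enumerate}
    \item[\textbf{A1}] One of the following holds:
    \begin{enumerate}
        \item[(a)] $\X$ is bounded and $\boxdim(\X)=k$.
        \item[(b)] $\X$ is conic and unbounded, and $\Sigma=\{x\in\X:\|x\|=1\}$ has $\boxdim(\Sigma)=k-1$.
    \end{enumerate}
\end{enumerate}
The natural estimate of $\X$ is the \emph{inferred signal set}
\begin{equation}
    \hat{\X}=\{v\in\R^n : A_gv\in A_g\X \text{ for } g=1,\dots,G\}.
\end{equation}
It is built from the operators and the measurement sets alone, and it contains $\X$. We call a point $v\in\hat{\X}\setminus\X$ an \emph{alias}. For an alias $v$, each $A_g$ annihilates a nonzero vector $x_g-v$ with $x_g\in\X$. A small example shows why this is rare.

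\paragraph{Learning a finite set in the plane}
Let $\X\subset\R^2$ be finite and let $m=1$. A row that annihilates a nonzero vector $u$ is a multiple of $[u(2),-u(1)]$. So if there is an alias $v$, then
\begin{equation}
    A_g=b_g\,[\,x_g(2)-v(2),\; v(1)-x_g(1)\,],\qquad g=1,\dots,G,
\end{equation}
for some scalars $b_g$. There are finitely many choices of $x_1,\dots,x_G$. For each of them, the formula has $G+2$ real parameters, namely $v$ and the $b_g$, while the operators have $2G$ entries. For $G\geq3$ it can therefore produce only a null set of operators.

\medskip
For $G=2$ the two counts agree, and aliases do occur. The same happens in higher dimensions, so a general sufficient condition cannot allow $m=k+n/G$:

\begin{proposition}
Let $G\geq2$, $n=Gm$ and $\X=\{0,e\}$ with $e\neq0$, so that $k=0$. Then almost every $(A_1,\dots,A_G)$ admits an alias.
\end{proposition}
\begin{proof}
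For almost every tuple, the $n\times n$ matrix obtained by stacking the $A_g$ is invertible, and every $A_ge$ is nonzero. Let $v$ solve $A_1v=A_1e$ and $A_2v=\dots=A_Gv=0$. Then $v\in\hat{\X}$. The first equation excludes $v=0$ and the second excludes $v=e$.
\end{proof}

The strict inequality is sufficient:

\begin{theorem}[Tachella, Chen and Davies~\cite{tcd22}]\label{thm:main}
Let $\X$ satisfy \textup{\textbf{A1}}, and let $m>k+n/G$. Then $\hat{\X}=\X$ for almost every $(A_1,\dots,A_G)\in(\R^{m\times n})^G$. Moreover, for almost every tuple, $\X$ is the only subset of $\R^n$ with measurement sets $A_1\X,\dots,A_G\X$.
\end{theorem}

The complete proof is in Appendix~\ref{sec:proofs}. The equality $\hat{\X}=\X$ is what is established in~\cite{tcd22}; the second assertion also rules out proper subsets of $\X$. As in the example, we describe a failing tuple by listing the alias $v$, the signals $x_g$, and the $n-1$ coordinates of each row of $A_g$ in the hyperplane orthogonal to $x_g-v$. The hypothesis $m>k+n/G$ is a rearrangement of
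\begin{equation}\label{eq:count}
    \underbrace{n}_{v}+\underbrace{Gk}_{x_1,\dots,x_G}+\underbrace{Gm(n-1)}_{\text{rows}}\;<\;\underbrace{Gmn}_{A_1,\dots,A_G}.
\end{equation}

\paragraph{Comparison with the Earlier Proof}
The proof in~\cite{tcd22} writes the equations $A_g(x_g-v)=0$ as a linear system in the entries of the operators, computes its rank, and applies the lemmas of~\cite{syc91}, whose proof it only sketches. A complete argument along those lines has three further steps. It first needs a small-ball estimate in terms of a singular value of the system~\cite[Lemma 4.2]{syc91}. That singular value is $\min_g\|x_g-v\|$, which can be arbitrarily small, so the witnesses must then be divided into countably many classes on which it is bounded below. Finally, exact solutions are replaced by approximate solutions on a cover, and the probabilities are summed. In our proof, the identity~\eqref{eq:identity} replaces the rank computation and these steps, and what remains is to count the sets in a cover. The parametrization has no denominators, so nothing degenerates when $v$ approaches $\X$.

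\paragraph{Operators of Different Sizes}
If $A_g$ has $m_g$ rows, the conclusions of Theorem~\ref{thm:main} hold whenever $\sum_g m_g>Gk+n$. This condition is stated in~\cite{tcd22}.

\paragraph{Conic Models}
Under \textbf{A1}(b), the conclusions hold whenever $m>k+(n-1)/G$, because the common scale of $v,x_1,\dots,x_G$ is a redundant parameter in~\eqref{eq:count}. Both variants are verified at the end of Appendix~\ref{sec:proofs}.

\section{Limitations}

As in~\cite{tcd22}, the excluded null set depends on $\X$. This is unavoidable when $m<n$: given any operators, choose nonzero vectors $u_g$ with $A_gu_g=0$, and then $0$ is an alias for $\X=\{u_1,\dots,u_G\}$. The theorem says nothing about stability, or about structured operators such as inpainting masks, which form a null set. Our parametrization also uses the fact that each operator has to annihilate just one vector. It does not replace the lemmas of~\cite{syc91} in their full generality.

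\section{Conclusions}

We have given an elementary proof that $m>k+n/G$ generic measurements per operator identify a $k$-dimensional signal set. The failing operators lie in finitely many polynomial images of a parameter set of dimension at most $n+Gk+Gm(n-1)$. The sufficient condition states that this number is smaller than the dimension of the space of operators.

\appendix

\section{Proofs}\label{sec:proofs}

We need one instance of the standard fact that Lipschitz maps do not increase dimension (see, e.g., \cite{falconer}), which we prove from the definitions.

\begin{lemma}\label{lem:null}
Let $\X$ satisfy \textup{\textbf{A1}}, and let $P:\R^d\times(\R^n)^G\to\R^D$ be a polynomial map. If $d+Gk<D$, then $P(\R^d\times\X^G)$ is null.
\end{lemma}

\begin{proof}
Choose $s>k$ with $d+Gs<D$, and fix an integer $R\geq1$. The set $\X_R=\{x\in\X:\|x\|\leq R\}$ is a union of $O(\epsilon^{-s})$ pieces of diameter $O(\epsilon)$. In case (a) this follows from the definition of dimension. In case (b), write its points as $t\sigma$ with $t\in[0,R]$ and $\sigma\in\Sigma$, split $[0,R]$ and $\Sigma$ into $O(\epsilon^{-1})$ and $O(\epsilon^{-(s-1)})$ pieces of diameter at most $2\epsilon$, and use $\|t\sigma-t'\sigma'\|\leq|t-t'|+R\|\sigma-\sigma'\|$.

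Taking products, $S_R=[-R,R]^d\times\X_R^G$ is a union of $O(\epsilon^{-d-Gs})$ pieces of diameter $O(\epsilon)$. Since $P$ is Lipschitz on the bounded set $S_R$, it maps each piece into a ball of volume $O(\epsilon^D)$. The total volume is $O(\epsilon^{D-d-Gs})$, which tends to $0$ with $\epsilon$. Hence each $P(S_R)$ is null, and so is their countable union $P(\R^d\times\X^G)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call $(A_1,\dots,A_G)$ \emph{bad} if there are $v\in\R^n$ and $x_1,\dots,x_G\in\X$ such that
\begin{equation}\label{eq:bad}
    x_g\neq v \quad\text{and}\quad A_gx_g=A_gv \qquad\text{for all } g.
\end{equation}
We first show that the bad tuples form a null set.

For $u\in\R^n$, let $u_{-j}$ be $u$ with its $j$th entry deleted. For $B\in\R^{m\times(n-1)}$, let $M_j(B,u)$ be the $m\times n$ matrix obtained from $u(j)B$ by inserting $-Bu_{-j}$ as the $j$th column. For example, $M_n(B,u)=[\,u(n)B,\;-Bu_{-n}\,]$. The entries of $M_j(B,u)$ are polynomials in $B$ and $u$, and for every $A\in\R^{m\times n}$,
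\begin{equation}\label{eq:identity}
    Au=0 \ \text{ and } \ u(j)\neq0 \quad\Longrightarrow\quad A=M_j(B,u)\ \text{ for some } B.
\end{equation}
Indeed, let $a$ be the $j$th column of $A$, and write the remaining columns as $u(j)B$. Then $0=Au=u(j)(a+Bu_{-j})$, so $a=-Bu_{-j}$.

Applying~\eqref{eq:identity} to the nonzero vectors $x_g-v$ shows that every bad tuple has the form
\begin{equation}\label{eq:param}
    \big(M_{j_1}(B_1,x_1-v),\;\dots,\;M_{j_G}(B_G,x_G-v)\big).
\end{equation}
For each of the $n^G$ choices of $(j_1,\dots,j_G)$, this is a polynomial function of $(v,B_1,\dots,B_G)\in\R^d$ and $(x_1,\dots,x_G)\in\X^G$ with values in $\R^D$, where $d=n+Gm(n-1)$ and $D=Gmn$. Since
\begin{equation}\label{eq:gap}
    D-d-Gk=Gm-n-Gk>0,
\end{equation}
Lemma~\ref{lem:null} shows that the bad tuples form a null set.

Now fix a tuple that is not bad. If $v\in\hat{\X}$, there are $x_1,\dots,x_G\in\X$ with $A_gx_g=A_gv$ for all $g$. One of them must equal $v$, so $v\in\X$. Hence $\hat{\X}=\X$.

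Finally, suppose that $\X'\subset\R^n$ has the same measurement sets as $\X$. Then $\X'\subset\hat{\X}=\X$. For $v\in\X$, the points $x_g$ of the previous paragraph can be chosen in $\X'$, so $v\in\X'$. Hence $\X'=\X$.
\end{proof}

It remains to check the two variants in Section~\ref{sec:main}. If $A_g$ has $m_g$ rows, take $B_g\in\R^{m_g\times(n-1)}$. This replaces $Gm$ by $\sum_gm_g$ in $d$, $D$ and~\eqref{eq:gap}, and changes nothing else. If $\X$ is conic, multiplying $v,x_1,\dots,x_G$ by a common positive scalar preserves~\eqref{eq:bad}, so we may assume $v(1)\in\{-1,0,1\}$. Fixing each of these three values in~\eqref{eq:param} lowers $d$ by one, and~\eqref{eq:gap} becomes $Gm-(n-1)-Gk>0$.

\end{document}
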